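# On the Singular Values of the Minimal Solution of the Nonsymmetric T-Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods for the T-Riccati equation $DX+X^TA-X^TBX+C=0$ rely on a fast decay of the singular values of its minimal nonnegative solution. Benner and Palitta conjectured such a decay for $B$ and $C$ of low rank. Under their sign and M-matrix assumptions, we determine how much decay can be guaranteed. A positive nonincreasing sequence $(s_j)$ occurs as the nonzero singular values for an equation with $\operatorname{rank}B\le p$, $\operatorname{rank}C\le q$ ($q\ge1$) and $\|D^{-1}\|\|A\|\le\tau$ if and only if $s_{j+p+q}\le\tau s_j$. Thus a quadratic term of high rank can remove all decay, even if $C$ has rank one and $\tau>0$ is arbitrarily small. This cannot happen if $-C$ is symmetric positive semidefinite. In that case each singular value agrees with the corresponding one for $B=0$, up to factors that do not depend on $B$. The underlying two-sided bound has the optimal constants $1/2$ and $8$.

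## 1. Introduction

We study the nonsymmetric T-Riccati equation
$$
\mathcal R_T(X):=DX+X^TA-X^TBX+C=0,\qquad A,B,C,D\in\mathbb R^{n\times n},\quad n\ge2, \tag{1.1}
$$
and ask how well its minimal nonnegative solution $X_{\min}$ can be approximated by matrices of low rank.

Motivated by equilibrium models in macroeconomics, Benner and Palitta [5] gave conditions for the existence of $X_{\min}$ and derived Newton-Kleinman methods to compute it. Their large-scale method stores the iterates in low-rank form. They conjectured that the singular values of the solution decay quickly when $B$ and $C$ have low rank, and left the question open. Later work on (1.1) concerns its link with palindromic pencils [4, 8]. We are not aware of results on the singular values of $X_{\min}$.

More is known for related equations. Decay bounds for Sylvester equations follow from rational approximation [2], and low-rank approximation for T-Sylvester equations is studied in [6, 11]. For standard algebraic Riccati equations see, e.g., [3, 9]. In the opposite direction, Penzl [10] showed that the spectrum of the coefficient of a Lyapunov equation does not by itself force any decay; see also [1]. For the symmetric Riccati equation of a stable control system, the solution lies between zero and the solution of the associated Lyapunov equation in the semidefinite order. It therefore inherits the eigenvalue bounds of the latter, whatever the rank of the quadratic coefficient. This argument is not available for (1.1), where the quadratic term increases the solution.

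We prove two main results, both under Assumption 1.1 below. Theorem 3.1 describes all singular value sequences that are possible when $\operatorname{rank}B\le p$, $\operatorname{rank}C\le q$ and $\|D^{-1}\|\|A\|\le\tau$. For $\tau<1$ the conjectured decay holds, with the exact worst-case rate $\tau^{1/(p+q)}$. For $\tau\ge1$, or for unrestricted $p$, every sequence is possible.

Theorem 4.4 shows that the rank of $B$ plays no role if $-C$ is symmetric positive semidefinite. Let $P$ solve the Stein equation $DPD^T-A^TPA=-C$ and put $K=(D+A^T)^{-1}D$. Then, for every $B\ge0$ for which $X_{\min}$ exists,
$$
\tfrac12\,\lambda_j(P)\le\sigma_j\big(X_{\min}(D^T-A)^{-1}\big)\le 8\,\lambda_j(KPK^T),\qquad j=1,\dots,n .
$$
Neither constant can be improved, and semidefiniteness cannot be weakened to symmetry.

The paper is organized as follows. Section 2 brings (1.1) to a normalized form and gives a test for minimality. The attainable singular values are described in section 3. The semidefinite setting is treated in section 4, with the comparison result in section 4.1 and the optimality of its constants in section 4.2. Section 5 contains two explicit examples, and section 6 our conclusions.

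Inequalities between matrices or vectors are entrywise, whereas $M\succeq0$ means that $M$ is symmetric positive semidefinite. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. Singular values $\sigma_j$, and eigenvalues $\lambda_j$ of symmetric matrices, are in nonincreasing order. The matrix units are $E_{i,j}$, and $S=\sum_jE_{j,j+1}$ is the shift matrix. We use the following standard facts. A Z-matrix, i.e., a matrix with nonpositive off-diagonal entries, is a nonsingular M-matrix if and only if it maps some nonnegative vector to a positive one, and its inverse is then nonnegative. If $M\ge0$, $v>0$ and $Mv\le cv$, then $\rho(M)\le c$.

Our standing hypothesis is that of [5].

**Assumption 1.1.** $B\ge0$, $C\le0$, and the $n^2\times n^2$ matrix that represents $\mathcal S_T(X):=DX+X^TA$ is a nonsingular M-matrix.

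We call (1.1) *solvable* if it has a nonnegative solution, and *strictly solvable* if $\mathcal R_T(Y)>0$ for some $Y\ge0$. A solvable equation has a minimal nonnegative solution $X_{\min}$, and a strictly solvable equation is solvable [5, Theorem 2.1]. In the strictly solvable case the Newton-Kleinman iterates
$$
(D-X_k^TB)X_{k+1}+X_{k+1}^T(A-BX_k)=-X_k^TBX_k-C,\qquad X_0=0, \tag{1.2}
$$
are uniquely defined and increase to $X_{\min}$ [5, Theorem 3.3].

## 2. A normalized equation and a test for minimality

We first remove $D$ from the equation. Set
$$
N:=-D^{-T}A,\qquad G:=D^{-T}BD^{-1},\qquad G_s:=G+G^T,\qquad H:=-C .
$$
In the unknown $Z=DX$, equation (1.1) becomes
$$
Z=H+Z^TN+Z^TGZ. \tag{2.1}
$$

**Lemma 2.1.** *Under Assumption 1.1, $A\le0$ and $D$ is a nonsingular M-matrix. Moreover, $N,G,H\ge0$ and $\rho(N)<1$. The map $X\mapsto DX$ is a bijection between the nonnegative solutions of (1.1) and (2.1), and it preserves the order in both directions.*

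*Conversely, if $N,G,H\ge0$ and $\rho(N)<1$, then $(A,B,C,D)=(-N,G,-H,I)$ satisfies Assumption 1.1.*

*Proof.* The $(i,j)$ entry of $\mathcal S_T(X)$ is $\sum_kd_{ik}x_{kj}+\sum_ka_{kj}x_{ki}$. For $i\ne j$ the two sums involve different columns of $X$. The Z-matrix property thus gives $a_{kj}\le0$ for all $k$ and $d_{ik}\le0$ for $k\ne i$. As $n\ge2$, it follows that $A\le0$ and that $D$ is a Z-matrix.

Let $U=\mathcal S_T^{-1}(\mathbf 1\mathbf 1^T)\ge0$. Then $V:=DU=\mathbf 1\mathbf 1^T-U^TA>0$. Hence $D$ is a nonsingular M-matrix and $N,G\ge0$. From $V>V^TN$ and its transpose we get $V>N^TVN$, so that $\rho(N)^2=\rho(N\otimes N)<1$.

The statement on solutions follows from $D^{-1}\ge0$ and from $DX=-C-X^TA+X^TBX$, whose right-hand side is nonnegative and nondecreasing in $X\ge0$.

For the converse, the map $E\mapsto E^TN$ is nonnegative and its square is $E\mapsto N^TEN$. Its spectral radius is therefore $\rho(N)<1$. ∎

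We write $Z_{\min}=DX_{\min}$. The next lemma allows us to recognize this solution.

**Lemma 2.2.** *Let Assumption 1.1 hold, and let $Z\ge0$ be a solution of (2.1) such that*
$$
\rho(N+G_sZ)<1. \tag{2.2}
$$
*Then $W:=(I-G^TZ)^{-1}(N+GZ)$ is nonnegative, $\rho(W)<1$, and*
$$
Z=H+H^TW+N^TZW. \tag{2.3}
$$
*Moreover, $Z=Z_{\min}$ and (1.1) is strictly solvable.*

*Proof.* Choose $v>0$ with $(N+G_sZ)v<v$. Then $\rho(G^TZ)<1$, so that $(I-G^TZ)^{-1}\ge I$ and $W\ge0$. From $(N+GZ)v<(I-G^TZ)v$ we obtain $Wv<v$, and hence $\rho(W)<1$.

The transpose of (2.1) reads $Z^T(I-G^TZ)=H^T+N^TZ$. Inserting this in $Z=H+Z^T(I-G^TZ)W$ gives (2.3).

For any matrix $E$ we have
$$
\mathcal R_T\big(D^{-1}(Z+E)\big)=\mathcal L(E)-E^TGE,\qquad \mathcal L(E):=(I-Z^TG)E-E^T(N+GZ).
$$
With $V=(I-Z^TG)E$ we can write $\mathcal L(E)=V-V^TW$. The map $V\mapsto V^TW$ is nonnegative with spectral radius $\rho(W)<1$, and $(I-Z^TG)^{-1}\ge0$. Thus $\mathcal L$ has a nonnegative inverse.

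The choice $E=\varepsilon\mathcal L^{-1}(\mathbf 1\mathbf 1^T)$ with small $\varepsilon>0$ proves strict solvability. The choice $E=Z_{\min}-Z\le0$ gives $\mathcal L(E)=E^TGE\ge0$. Hence $E\ge0$, and $Z=Z_{\min}$. ∎

Up to its sign, $W$ is the matrix in [4, Theorem 6], and (2.3) is the discrete-time Riccati equation of [4, Corollary 2].

## 3. The attainable singular values

In this section we show that the ranks of $B$ and $C$, together with the size of $A$ relative to $D$, impose exactly one family of inequalities on the singular values.

**Theorem 3.1.** *Let $p\ge0$ and $q\ge1$ be integers, $\tau>0$, and $s_1\ge\dots\ge s_m>0$. The following statements are equivalent.*

(i) *There is a solvable equation (1.1), of some order $n$, that satisfies Assumption 1.1 and*
$$
\operatorname{rank}B\le p,\qquad\operatorname{rank}C\le q,\qquad\|D^{-1}\|\|A\|\le\tau, \tag{3.1}
$$
*and for which $s_1,\dots,s_m$ are the nonzero singular values of $X_{\min}$.*

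(ii) *$s_{j+p+q}\le\tau s_j$ for $1\le j\le m-p-q$.*

*If (ii) holds, the equation can be chosen strictly solvable, with $n=m+1$, $D=I$, and at most one nonzero entry in each row and column of $A$, $B$ and $C$.*

*Proof.* Suppose that (i) holds. For $X=X_{\min}$ we have
$$
X=D^{-1}(X^TBX-C)-D^{-1}X^TA,
$$
and the first term has rank at most $p+q$. Weyl's inequality gives
$$
\sigma_{j+p+q}(X)\le\sigma_j(D^{-1}X^TA)\le\tau\sigma_j(X).
$$

Now suppose that (ii) holds and put $r=p+q$. Split the sequence into the chains
$$
(s_i,s_{i+r},s_{i+2r},\dots),\qquad i=1,\dots,\min\{r,m\},
$$
and let $x_1,\dots,x_m$ be the list obtained by writing the chains one after another. In dimension $n=m+1$ consider
$$
Z=\sum_{j=1}^mx_jE_{j,j+1},\quad H=\sum_{j=1}^mh_jE_{j,j+1},\quad N=\sum_{j=1}^{m-1}\nu_jE_{j,j+2},\quad G=\sum_{j=1}^{m-1}\beta_jE_{j,j+1}.
$$
We have $Z^TN=\sum_j\nu_jx_jE_{j+1,j+2}$ and $Z^TGZ=\sum_j\beta_jx_jx_{j+1}E_{j+1,j+2}$. Hence (2.1) is equivalent to
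$$
x_1=h_1,\qquad x_{j+1}=h_{j+1}+\nu_jx_j+\beta_jx_jx_{j+1},\quad 1\le j<m. \tag{3.2}
$$
Set $h_1=x_1$ and choose the other coefficients as follows.

- If $x_j$ and $x_{j+1}$ lie in the same chain, take $\nu_j=x_{j+1}/x_j$ and $h_{j+1}=\beta_j=0$. By (ii), $\nu_j\le\tau$.
- If $x_{j+1}$ starts one of the chains $2,\dots,q$, take $h_{j+1}=x_{j+1}$ and $\nu_j=\beta_j=0$.
- If $x_{j+1}$ starts one of the remaining chains, of which there are at most $p$, take
$$
h_{j+1}=0,\qquad\nu_j=\min\Big\{\tau,\frac{x_{j+1}}{x_j}\Big\},\qquad\beta_j=\frac1{x_j}-\frac{\nu_j}{x_{j+1}} .
$$

In each case (3.2) holds and $0\le\beta_jx_j<1$. The matrices $N,G,H$ are nonnegative and $N$ is nilpotent. Also $\|N\|\le\tau$, $\operatorname{rank}G\le p$ and $\operatorname{rank}H\le q$. By Lemma 2.1, $(A,B,C,D)=(-N,G,-H,I)$ satisfies Assumption 1.1 and (3.1).

The matrix $N+GZ$ is strictly upper triangular, and $G^TZ=\sum_j\beta_jx_jE_{j+1,j+1}$. Therefore (2.2) holds. By Lemma 2.2 the equation is strictly solvable and $X_{\min}=Z$. The nonzero singular values of $Z$ are the numbers $x_j$. ∎

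The implication (i) ⇒ (ii) is the usual argument of moving a low-rank quadratic term to the right-hand side of a linear equation; compare [9, section 2.1]. The new part is the converse, which shows that this argument loses nothing, even for nonnegative and sparse data.

For $0<\varepsilon<1$, the *$\varepsilon$-rank* of a matrix is the number of its singular values larger than $\varepsilon\sigma_1$.

**Corollary 3.2.** *Let $p\ge0$, $q\ge1$, $\tau>0$, and consider the solvable equations of all orders that satisfy Assumption 1.1 and (3.1).*

(a) *If $\tau<1$, the largest possible $\varepsilon$-rank of $X_{\min}$ is $(p+q)\lceil\log\varepsilon/\log\tau\rceil$.*

(b) *If $\tau\ge1$ or $p\ge m-1$, then every sequence $s_1\ge\dots\ge s_m>0$ is attained, already for $q=1$.*

*Proof.* Let $k=\lceil\log\varepsilon/\log\tau\rceil$. Condition (ii) gives $\sigma_{k(p+q)+1}\le\tau^k\sigma_1\le\varepsilon\sigma_1$. The resulting bound is attained by the sequence in which each of $1,\tau,\dots,\tau^{k-1}$ appears $p+q$ times. This proves (a). In case (b), condition (ii) holds for every nonincreasing sequence. ∎

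## 4. The semidefinite setting

In this section Assumption 1.1 holds and, in addition,
$$
H=-C\succeq0 .
$$
This is the case, for instance, if $C=-C_1^TC_1$ with $C_1\ge0$. No condition is placed on the rank or the symmetry of $B$. We use the matrices
$$
R:=(I-N)^{-1}=\sum_{k\ge0}N^k,\qquad\Gamma_0:=\sum_{j\ge0}(N^T)^jHN^j,\qquad\Gamma:=R^T\Gamma_0R,
$$
none of which depends on $B$. Adding (2.1) to its transpose shows that every solution $Z$ satisfies
$$
(I-N^T)Z-2H=-Z^T\Phi,\qquad\Phi:=I-N-G_sZ. \tag{4.1}
$$

### 4.1. A comparison result

We need three lemmas. The first shows that every solvable equation is a limit of equations for which (2.2) holds.

**Lemma 4.1.** *Suppose that (1.1) is solvable. For $0\le t<1$, equation (2.1) with $G$ replaced by $tG$ has a solution $Z(t)\ge0$ with $\rho(N+tG_sZ(t))<1$, and $Z(t)\to Z_{\min}$ as $t\to1$.*

*Proof.* Consider the iteration
$$
Z^{(0)}=0,\qquad Z^{(k+1)}=H+(Z^{(k)})^TN+t(Z^{(k)})^TGZ^{(k)} .
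$$
By induction, the iterates are polynomials in $t$ whose coefficients are nonnegative and nondecreasing in $k$. At $t=1$ they are bounded by $Z_{\min}$, so they increase to a nonnegative solution, which must be $Z_{\min}$. By monotone convergence, their limit on $[0,1]$ is a convergent power series $Z(t)$ with nonnegative coefficients. It solves the equation with $tG$, is continuous on $[0,1]$, and is differentiable on $(0,1)$.

We claim that $\Phi(t)=I-N-tG_sZ(t)$ is nonsingular for $0<t<1$. Differentiating (4.1), with $tG$ in place of $G$, gives
$$
\Phi^TZ'+(Z')^T\Phi=Z^TG_sZ .
$$
Suppose that $\Phi v=0$ and put $u=Zv$. The last identity gives $u^TG_su=0$. We also have $(I-N)v=tG_su$ and, by (4.1), $(I-N^T)u=2Hv$. Consequently,
$$
2v^THv=u^T(I-N)v=t\,u^TG_su=0 .
$$
Since $H\succeq0$, this implies $Hv=0$. Then $u=0$, and finally $v=0$, which proves the claim.

The function $t\mapsto\rho(N+tG_sZ(t))$ is continuous and is less than one at $t=0$. The spectral radius of a nonnegative matrix is one of its eigenvalues, so by the claim this function does not reach one on $[0,1)$. ∎

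The second lemma contains all the information on the size of $B$ that we shall use.

**Lemma 4.2.** *Suppose that (2.1) has a solution $Z\ge0$ satisfying (2.2), and let $Q:=RG_sR^T$. Then $QHv\le v/2$ for some $v>0$.*

*Proof.* By (2.2), $\Phi^{-1}\ge I$. Hence the vectors
$$
\ell=\Phi^{-T}(\mathbf 1+Z^T\mathbf 1),\qquad v=\Phi^{-1}(\mathbf 1+G_s\ell),\qquad u=Zv+\ell
$$
are positive. Using (4.1) we find
$$
(I-N)v-G_su=\Phi v-G_s\ell=\mathbf 1,\qquad (I-N^T)u-2Hv=\Phi^T\ell-Z^T\mathbf 1=\mathbf 1 .
$$
As $R\ge0$, it follows that $u\ge2R^THv$ and $v\ge RG_su\ge2QHv$. ∎

The third lemma is the main step. Because $H$ is symmetric, it acts in (2.3) on the sum of two consecutive states of the recursion $x_{j+1}=Wx_j$. This leads to an energy estimate that does not deteriorate as $\rho(W)$ approaches one.

**Lemma 4.3.** *Suppose that (1.1) is solvable and let $Y:=Z_{\min}(I+N)^{-1}$. Then, for all $\xi,\eta\in\mathbb R^n$,*
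$$
\eta^TY\eta\ge\tfrac12\,\eta^T\Gamma_0\eta,\qquad(\xi^TY\eta)^2\le8\,(\xi^T\Gamma\xi)\,(\eta^TY\eta). \tag{4.2}
$$

*Proof.* The inequalities are preserved under limits, and $\Gamma_0,\Gamma$ do not depend on $G$. By Lemma 4.1 it is therefore enough to prove them for $Y=Z(I+N)^{-1}$, where $Z\ge0$ satisfies (2.1) and (2.2). Let $W$ be as in Lemma 2.2 and define, for $j\ge0$,
$$
x_j=W^j(I+N)^{-1}\eta,\qquad y_j=Zx_j,\qquad w_j=H^{1/2}(x_j+x_{j+1}),\qquad h_j=H^{1/2}N^j\eta .
$$
These sequences decay geometrically, which justifies the rearrangements below. For sequences of vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $\ell^2$ inner product and norm.

The definition of $W$ and (2.3) give
$$
x_{j+1}=Nx_j+Gy_j+G^Ty_{j+1},\qquad y_j=H^{1/2}w_j+N^Ty_{j+1}.
$$
We solve the second recursion backward. Since $y_0=Y\eta$, we obtain
$$
y_i=\sum_{b\ge i}(N^T)^{b-i}H^{1/2}w_b,\qquad\xi^TY\eta=\sum_{b\ge0}(H^{1/2}N^b\xi)^Tw_b. \tag{4.3}
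$$
In particular, $\eta^TY\eta=\langle h,w\rangle$. Solving the first recursion forward and inserting (4.3) gives
$$
x_{a+1}=N^{a+1}x_0+\sum_{b\ge0}M_{ab}H^{1/2}w_b,
$$
where
$$
M_{ab}=\sum_{i=0}^{\min\{a,b\}}N^{a-i}G(N^T)^{b-i}+\sum_{i=0}^{\min\{a,b-1\}}N^{a-i}G^T(N^T)^{b-1-i}\ \ge0 .
$$
Put $g_a=\sum_bH^{1/2}M_{ab}H^{1/2}w_b$ for $a\ge0$, and $g_{-1}=0$. Then
$$
w_j=h_j+g_j+g_{j-1},\qquad j\ge0. \tag{4.4}
$$

We next show that
$$
\|g\|\le\tfrac12\|w\|. \tag{4.5}
$$
Fix one of the indices $a,b$ and sum $M_{ab}$ over the other. Each pair of exponents of $N$ and $N^T$ then occurs at most once with $G$ and at most once with $G^T$. Hence
$$
\sum_bM_{ab}\le Q,\qquad\sum_aM_{ab}\le Q=Q^T .
$$
Take a finite section $\mathbf M=[M_{ab}]_{a,b=0}^k$. Put $\mathbf H=I_{k+1}\otimes H\ge0$ and $\mathbf v=\mathbf 1\otimes v$, with $v$ from Lemma 4.2. Then $\mathbf M\mathbf H\mathbf v\le\mathbf v/2$ and $\mathbf M^T\mathbf H\mathbf v\le\mathbf v/2$. Therefore
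$$
\|\mathbf H^{1/2}\mathbf M\mathbf H^{1/2}\|^2=\rho(\mathbf M^T\mathbf H\mathbf M\mathbf H)\le\tfrac14 .
$$
As $k$ is arbitrary, (4.5) follows.

By (4.4) and (4.5), $\|w-h\|\le2\|g\|\le\|w\|$. Squaring gives $2\langle h,w\rangle\ge\|h\|^2=\eta^T\Gamma_0\eta$, which is the first inequality in (4.2).

For the second one, let $w_{-1}=0$ and $d_j=w_j-w_{j-1}$ for $j\ge0$. By the parallelogram law,
$$
\sum_{j\ge0}\|w_j+w_{j+1}\|^2\le\sum_{j\ge0}\|w_{j-1}+w_j\|^2=4\|w\|^2-\|d\|^2 .
$$
Using (4.4), the inequality $\alpha\beta\le2\alpha^2+\beta^2/8$, and (4.5), we get
$$
\begin{aligned}
\eta^TY\eta=\langle h,w\rangle&=\|w\|^2-\sum_{j\ge0}g_j^T(w_j+w_{j+1})\\
&\ge\|w\|^2-2\|g\|^2-\tfrac18\big(4\|w\|^2-\|d\|^2\big)\ \ge\ \tfrac18\|d\|^2 .
\end{aligned}
$$
Finally, substituting $w_b=\sum_{j=0}^bd_j$ in (4.3) gives $\xi^TY\eta=\sum_{j\ge0}(H^{1/2}N^jR\xi)^Td_j$. By the Cauchy-Schwarz inequality,
$$
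(\xi^TY\eta)^2\le(\xi^T\Gamma\xi)\|d\|^2\le8\,(\xi^T\Gamma\xi)\,(\eta^TY\eta). \qquad\blacksquare
$$

**Theorem 4.4.** *Let Assumption 1.1 hold, let $-C\succeq0$, and suppose that (1.1) is solvable. Let $P$ be the unique solution of*
$$
DPD^T-A^TPA=-C, \tag{4.6}
$$
*and let $K=(D+A^T)^{-1}D$. Then*
$$
\tfrac12\,\lambda_j(P)\le\sigma_j\big(X_{\min}(D^T-A)^{-1}\big)\le8\,\lambda_j(KPK^T),\qquad j=1,\dots,n. \tag{4.7}
$$

*Proof.* We have $D^T-A=D^T(I+N)$ and $D+A^T=(I-N^T)D$, so both matrices are nonsingular. Since $\rho(N)<1$, equation (4.6) has the unique solution $P=D^{-1}\Gamma_0D^{-T}\succeq0$. Moreover, $K=D^{-1}R^TD$, and thus
$$
KPK^T=D^{-1}\Gamma D^{-T},\qquad U:=X_{\min}(D^T-A)^{-1}=D^{-1}YD^{-T}.
$$
Hence (4.2) remains true with $U$, $P$, $KPK^T$ in place of $Y$, $\Gamma_0$, $\Gamma$.

If $\eta$ is a unit vector in the span of $j$ leading eigenvectors of $P$, then $\|U\eta\|\ge\eta^TU\eta\ge\lambda_j(P)/2$. The max-min characterization of $\sigma_j(U)$ gives the lower bound.

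For the upper bound we may assume that $\sigma:=\sigma_j(U)>0$. Put $\lambda=\lambda_j(KPK^T)$, and let $\mathcal V$ be the span of $j$ leading right singular vectors of $U$. The space $U\mathcal V$ has dimension $j$, so it intersects the span of $n-j+1$ trailing eigenvectors of $KPK^T$ nontrivially. It therefore contains a unit vector $\xi=U\eta$, $\eta\in\mathcal V$, with $\xi^TKPK^T\xi\le\lambda$. Since $\|\eta\|\le1/\sigma$,
$$
1=(\xi^TU\eta)^2\le8\lambda\,\eta^TU\eta=8\lambda\,\eta^T\xi\le8\lambda/\sigma . \qquad\blacksquare
$$

The last two paragraphs of the proof are versions of the Fan-Hoffman inequality between the singular values of a matrix and the eigenvalues of its symmetric part [7]. The second applies it, in effect, to $U^{-1}$, without requiring $U$ to be invertible.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, let $X_1$ solve the T-Sylvester equation $DX_1+X_1^TA=-C$, and let $\kappa=\|D^T-A\|\,\|(D^T-A)^{-1}\|$. Then*
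$$
\frac1{2\kappa}\,\sigma_j(X_1)\le\sigma_j(X_{\min})\le8\kappa\|K\|^2\,\sigma_j(X_1),\qquad j=1,\dots,n .
$$
*If also $\operatorname{rank}C\le q$ and $\|D^{-1}A^T\|\le\tau<1$, then*
$$
\sigma_{j+kq}(X_{\min})\le\frac{16\kappa}{(1-\tau)^2}\,\tau^{2k}\,\sigma_j(X_{\min}),\qquad k\ge0,\quad j+kq\le n .
$$

*Proof.* Substitution shows that $X_1=P(D^T-A)$. The first statement now follows from (4.7) and $\lambda_j(KPK^T)\le\|K\|^2\lambda_j(P)$.

For the second, $K=(I+D^{-1}A^T)^{-1}$ has norm at most $1/(1-\tau)$. By (4.6), $P$ differs from $(D^{-1}A^T)P(D^{-1}A^T)^T$ by a matrix of rank at most $q$, so $\lambda_{j+q}(P)\le\tau^2\lambda_j(P)$. It remains to apply the upper bound in (4.7) at index $j+kq$ and the lower bound at index $j$. ∎

The rate $\tau^{1/(p+q)}$ of section 3 is thus replaced by $\tau^{2/q}$, for every $p$. Any other eigenvalue bound for the Stein equation (4.6), such as one obtained by rational approximation, carries over to $X_{\min}$ in the same way.

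### 4.2. Optimality of the constants

A single family of equations approaches both bounds in (4.7).

**Proposition 4.6.** *In Theorem 4.4, $1/2$ cannot be replaced by a larger absolute constant, nor $8$ by a smaller one. This remains true if we require $D=I$, $\operatorname{rank}B=1$ and $\operatorname{rank}C=2$.*

*Proof.* Let $n=2m\ge4$. In this proof rows and columns are numbered from $0$, and entries with a negative index are zero. Take
$$
D=I,\qquad A=-S^2,\qquad B=\tfrac12E_{0,1},\qquad C=-E_{0,0}-E_{1,1}.
$$
Assumption 1.1 holds by Lemma 2.1, and (2.1) reads
$$
z_{ij}=h_{ij}+z_{j-2,i}+\tfrac12z_{0i}z_{1j}. \tag{4.8}
$$
Define $Y$ by $y_{0j}=1$ and $y_{ij}=2\min\{i,j\}$ for $i\ge1$. Let $Z=Y(I+S^2)$, that is, $z_{ij}=y_{ij}+y_{i,j-2}$. Rows $0$ and $1$ of $Z$ are $(1,1,2,2,2,\dots)$ and $(0,2,2,4,4,\dots)$. The rows of the matrix $[z_{ij}-z_{j-2,i}]$ are
$$
(1,1,1,2,2,\dots)\ \text{ for }i=0,\qquad(0,2,1,2,2,\dots)\ \text{ for }i=1,\qquad(0,2,2,4,4,\dots)\ \text{ for }i\ge2 .
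$$
Thus $Z$ is a nonnegative solution of (4.8).

To see that it is minimal, let $\hat Z$ be any solution with $0\le\hat Z\le Z$. Then $\hat z_{10}=0$, and (4.8) gives $\hat z_{00}=1$, $\hat z_{01}=\hat z_{11}/2$ and $\hat z_{11}=1+\hat z_{11}^2/4$. Hence $\hat z_{11}=2$ and $\hat z_{01}=1$. Suppose that the entries with both indices below $k\ge2$ are known. Then (4.8) determines first $\hat z_{1k}=2\hat z_{k-2,1}$, next $\hat z_{ik}$ for all $i<k$, and finally $\hat z_{kj}$ for all $j\le k$. So there is only one such $\hat Z$. It follows that $Z=X_{\min}$ and $X_{\min}(D^T-A)^{-1}=Y$.

Let $\Theta_k=[\min\{i,j\}]_{i,j=1}^k$. This is the inverse of a second-difference matrix, and it has the classical eigenvalues
$$
\lambda_i(\Theta_k)=\Big(4\sin^2\frac{(2i-1)\pi}{4k+2}\Big)^{-1},\qquad i=1,\dots,k .
$$
The solution of (4.6) is $P=I$. Separating even and odd indices shows that $KPK^T=R^TR$ is permutation similar to $\Theta_m\oplus\Theta_m$. The matrix $Y$ is block upper triangular with diagonal blocks $1$ and $2\Theta_{2m-1}$. The moduli of its eigenvalues lie between $\sigma_n(Y)$ and $\sigma_1(Y)$. Therefore, as $m\to\infty$,
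$$
\frac{\sigma_1(Y)}{\lambda_1(KPK^T)}\ge\frac{2\lambda_1(\Theta_{2m-1})}{\lambda_1(\Theta_m)}\to8,\qquad
\frac{\sigma_n(Y)}{\lambda_n(P)}\le2\lambda_{2m-1}(\Theta_{2m-1})\to\frac12 . \qquad\blacksquare
$$

## 5. Examples

We give two examples in closed form. The first shows what the loss of decay means for computations, and the second shows that symmetry of $C$ does not prevent this loss. In both, $0<\tau<1$ and Assumption 1.1 holds by Lemma 2.1.

**Example 5.1.** Let $n\ge3$ and
$$
D=I,\qquad A=-\tau S^2,\qquad B=(1-\tau)S,\qquad C=-E_{1,2}.
$$
All coefficients have norm at most one, and $C$ has rank one. Since $S^TS^2=S-E_{1,2}$, the matrix $Z=S$ solves (2.1). The matrix $N+G_sZ=S^2+(1-\tau)S^TS$ is upper triangular with spectral radius $1-\tau$. By Lemma 2.2, the equation is strictly solvable and
$$
X_{\min}=S,\qquad\sigma_1(X_{\min})=\dots=\sigma_{n-1}(X_{\min})=1 .
$$
In contrast, (3.2) shows that the solution for $B=0$ has the nonzero singular values $1,\tau,\dots,\tau^{n-2}$.

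*Small residuals do not indicate decay.* Let $\ell\ge1$, $n\ge2\ell+2$, and
$$
\widetilde X=\sum_{j=1}^{2\ell}x_jE_{j,j+1},\qquad x_j=\frac1{1+\tau^{\ell+1-j}} .
$$
These numbers satisfy $x_{j+1}=\tau x_j+(1-\tau)x_jx_{j+1}$. The only nonzero entries of $\mathcal R_T(\widetilde X)$ are therefore $x_1-1$ and $-\tau x_{2\ell}$, both of modulus at most $\tau^\ell$. Thus
$$
\operatorname{rank}\widetilde X=2\ell,\qquad\frac{\|\mathcal R_T(\widetilde X)\|_F}{\|C\|_F}\le\sqrt2\,\tau^\ell,\qquad\frac{\|X_{\min}-\widetilde X\|}{\|X_{\min}\|}=1 .
$$
For $\tau=1/10$ and every $n\ge16$, a matrix of rank $14$ meets the residual tolerance $10^{-6}$ used in [5], although its relative error is one.

The equation is clearly ill-conditioned. Iterating (2.3) shows that, whenever (2.2) holds and $\operatorname{rank}C\le q$,
$$
\sigma_{2qk+1}(Z)\le\|N^k\|\,\|W^k\|\,\sigma_1(Z).
$$
So if $\|N\|<1$, a long run of singular values comparable to $\sigma_1(Z)$ requires transient growth of the powers of $W$.

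*The Newton-Kleinman method needs $n-1$ steps.* Let $\tau\le1/8$ and $\theta=2\tau$. Suppose that $X_k=\sum_ja_jE_{j,j+1}$ with $0\le a_j\le1$. Then the unique solution of (1.2) is $X_{k+1}=\sum_ja_j'E_{j,j+1}$, where $a_1'=1$ and
$$
\big(1-(1-\tau)a_j\big)a_{j+1}'=\big(\tau+(1-\tau)a_{j+1}\big)a_j'-(1-\tau)a_ja_{j+1}.
$$
Moreover, $0\le a_j'\le1$, because the iterates increase to $S$.

We claim that the entries of $X_k$ satisfy $a_j\le\theta^{j-k}$ for $j>k$. This is clear for $k=0$. If it holds for $k$, then for $j\ge k+1$ we have
$$
a_{j+1}'\le\frac{\tau+\theta^2}{1-\theta}\,a_j'\le\theta a_j',
$$
since $\theta\le1/4$. As $a_{k+1}'\le1$, the claim follows for $k+1$. Taking $j=n-1$ we conclude that
$$
\|X_{\min}-X_k\|\ge\tfrac34\,\|X_{\min}\|\qquad\text{for all }k\le n-2 .
$$

**Example 5.2.** Let $n=2m$. Using $m\times m$ blocks, define
$$
\Lambda=\operatorname{diag}(1,\tau^2,\dots,\tau^{2m-2}),\qquad F=I+\tau S,\qquad\Omega=\sum_{k\ge0}\tau^{2k}(S^T)^kF^TFS^k,
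$$
and take $D=I$,
$$
A=-\tau\begin{bmatrix}S&0\\0&S\end{bmatrix},\qquad B=\begin{bmatrix}\Lambda^{-2}&0\\0&0\end{bmatrix},\qquad C=-\begin{bmatrix}0&E_{1,1}\\E_{1,1}&0\end{bmatrix}.
$$
The matrix $C$ is symmetric of rank two, but indefinite. Set
$$
Y=\begin{bmatrix}0&\Lambda\\\Lambda&\Omega\end{bmatrix},\qquad Z=Y(I+N)=\begin{bmatrix}0&\Lambda F\\\Lambda F&\Omega F\end{bmatrix}\ge0 .
$$
Since $Y$ is symmetric,
$$
Z-Z^TN=Y-N^TYN=\begin{bmatrix}0&E_{1,1}\\E_{1,1}&F^TF\end{bmatrix}=H+Z^TGZ .
$$
The matrix $N+G_sZ$ is strictly upper triangular, so $Z=X_{\min}$ by Lemma 2.2.

The singular values of $F$ lie in $[1-\tau,1+\tau]$. Hence $\lambda_m(\Omega)\ge(1-\tau)^2$ and $\|\Omega\|\le(1+\tau)/(1-\tau)$. It follows that $\sigma_m(Z)\ge\sigma_m(\Omega F)\ge(1-\tau)^3$ and $\sigma_1(Z)\le(1+\tau)(1+\|\Omega\|)\le4/(1-\tau)$. Therefore
$$
\frac{\sigma_{n/2}(X_{\min})}{\sigma_1(X_{\min})}\ge\frac{(1-\tau)^4}{4}
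$$
for every even $n$. The decay bound of Corollary 4.5 thus fails for symmetric indefinite $C$.

## 6. Conclusions

We have determined which singular values the minimal solution of a T-Riccati equation can have, under the sign and M-matrix assumptions of [5] and given bounds on $\operatorname{rank}B$, $\operatorname{rank}C$ and $\|D^{-1}\|\|A\|$. In the worst case the rank of $B$ counts as much as the rank of $C$. The low-rank hypothesis on $B$ in [5] therefore cannot be dropped in general. If $-C$ is positive semidefinite, that hypothesis is not needed for the decay: a Stein equation that does not involve $B$ determines each singular value up to explicit factors.

Two questions remain. Theorem 4.4 concerns $X_{\min}$ only, and a low-rank Newton-Kleinman method for $B$ of full rank would also require bounds for the iterates. Furthermore, Assumption 1.1 forces $A\le0$, so our comparison result does not cover coefficients $A$ with positive entries, such as those in the experiments of [5].
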